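# The Limit, Not the Trajectory: A Short Proof of Hessian Spectral Bifurcation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian spectrum of a trained network often splits into clusters. Deng, Liao, Ouyang, Pang and Yang showed that depth alone can cause this. For a depth-$L$ linear network trained on whitened data, a dominant cluster and a bulk cluster emerge with ratio $\Theta(L)$. Their proof diagonalizes the Gauss–Newton matrix at every iterate and bounds the rest of the Hessian through the decay of the loss.

We give a short, self-contained proof that evaluates the Hessian only at the limit of training. There it is a direct sum of all-ones $L\times L$ matrices, an identity matrix and a zero matrix. One scalar identity and Weyl's inequality carry this spectrum back to the iterates, with the original step sizes, multiplicities and exponential rate. The original proof takes the initialization to have the same rank as the target. We also treat every higher rank, and show that two of the stated error bounds then need an extra term.

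## 1 Introduction

The curvature of the loss controls which step sizes are stable and how fast gradient methods converge. Measurements on neural networks show a few large Hessian eigenvalues standing apart from the others [2, 3], a pattern often traced to structure in the data [4]. Deng et al. [1, Theorem 3.5] showed that it also arises on perfectly balanced data. When a deep linear network learns a rank-$r$ target, $r^2$ eigenvalues become about $L$ times larger than those of a second cluster.

Several parts of this picture have been studied separately. The reduction of aligned training to scalar dynamics goes back to Saxe et al. [6], and Chou et al. [7] analyze the discrete recursion by monotonicity. Mulayoff and Michaeli [8] use the Gram structure of the Hessian at a global minimum to show that sharpness grows with depth. Ghosh et al. [9, Lemma 1] list the eigenvalues at a balanced minimum with square layers, and J. Singh et al. [10] compute the Gauss–Newton spectrum at balanced weights. Arjevani [11] explains spectral clusters in general as perturbations of a symmetric reference configuration.

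To our knowledge, the only proof of the bifurcation theorem itself is the one in [1]. It runs through eight lemmas (A.2–A.9 there) and imports Kronecker-product formulas for both parts of the Gauss–Newton decomposition from [5]. This suggests a question.

> **Key Question**
>
> **Q1:** Does the bifurcation theorem require computing any spectrum along the training trajectory?

**It does not: the Hessian at the limit point is enough, and its spectrum can be read off directly.** The error allowed in [1] is already of the order of the distance from the weights to their limit. Replacing the iterate by the limit therefore costs nothing.

The familiar scalar network gives the intuition (see, e.g., [12, Appendix B]). Near $(1,\dots,1)$, the loss $\frac12(w_L\cdots w_1-1)^2$ equals $\frac12(x_1+\dots+x_L)^2$ to second order, where $x_l=w_l-1$. Its Hessian is the all-ones matrix, whose only nonzero eigenvalue is $L$. The matrix problem contains $r^2$ disjoint copies of this example. Every other weight that affects the output to first order acts alone and contributes the eigenvalue $1$.

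We do not claim the scalar reduction or the limiting eigenvalues as new. Our contributions are the following.

- **C1 (Short Proof):** We prove the theorem from three elementary lemmas and Weyl's inequality. The proof needs no Gauss–Newton decomposition, Kronecker product, Gram matrix diagonalization or convergence rate for the loss. It also drops the concentration hypothesis of [1] and shows that the ratio converges to $L$.
- **C2 (Exact Scope):** If the initialization has rank greater than $r$, the claims of [1] about the dominant cluster and the ratio remain true, and we prove them. The exponential bounds for the other two clusters are then false, and we give corrected bounds.

## 2 Preliminary

**Notation.** We write $B\simeq C$ if $B$ is obtained from $C$ by appending zero rows and columns. We set $W^{k:l}=W^k\cdots W^l$ for $k\ge l$, and an empty product is the identity. Tuples $X=(X^1,\dots,X^L)$ carry the Euclidean norm $\|X\|^2=\sum_l\|X^l\|_F^2$. The spectral norm is $\|\cdot\|_2$.

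**Deep Linear Neural Network.** The network is $\mathbf x\mapsto W^{L:1}\mathbf x$, with $L\ge2$ and $W^l\in\mathbb R^{d_l\times d_{l-1}}$. Put $d_*=\min\{d_0,d_L\}$.

**Loss Function.** The population loss is $\mathcal L(W)=\frac12\mathbb E\|\mathbf y-W^{L:1}\mathbf x\|^2$, and its Hessian is $H(W)$. The data moments are $\Sigma_{xx}=\mathbb E[\mathbf x\mathbf x^\top]$ and $\Sigma_{yx}=\mathbb E[\mathbf y\mathbf x^\top]$.

**Balanced Initialization.** As in [1], the starting point comes from [13].

**Initialization 2.1.** Let $A=U\Sigma_0V^\top$ be a singular value decomposition of a $d_L\times d_0$ matrix, where $U$ and $V$ have $d_*$ orthonormal columns. Write $\Sigma_0^{1/L}=\operatorname{diag}(\lambda_{1,0},\dots,\lambda_{d_*,0})$, in nonincreasing order. Set

$$W_0^1\simeq\Sigma_0^{1/L}V^\top,\qquad W_0^l\simeq\Sigma_0^{1/L}\quad(1<l<L),\qquad W_0^L\simeq U\Sigma_0^{1/L}.$$

**Gradient Descent Dynamics.** The iterates are $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)$, and $H_t=H(W_t)$. Throughout, the step size satisfies the condition of [1]:

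$$0<\eta<\min\{1/L,\ 1/M^{2L-2}\},\qquad M=\max\{1,\lambda_{1,0}\}.$$

**Weyl's Inequality.** If $B$ and $C$ are real symmetric matrices of the same size, their $k$-th largest eigenvalues differ by at most $\|B-C\|_2$, for every $k$ [14, Corollary III.2.6]. This is the only result we quote.

## 3 Hessian Bifurcation Theory

### 3.1 Theorem Assumptions

The assumptions are those of [1]. The third is used only in the corollary.

**Assumption 3.1 (Width and Whitening).** Every hidden width is at least $d_*$, and $\Sigma_{xx}\simeq I_{d_*}$.

**Assumption 3.2 (Alignment).** For some $1\le r\le d_*$, we have $\Sigma_{yx}=U\mathcal I_rV^\top$, where $\mathcal I_r\simeq I_r$ is $d_*\times d_*$.

**Assumption 3.3 (Uniform Spectral Initialization, USI).** $\Sigma_0^{1/L}\simeq\mu I_r$ for some $\mu>0$.

**Remark.** We keep two standing conventions of [1]. The first is $\lambda_{r,0}>0$, that is, $\operatorname{rank}A\ge r$ [1, Lemma A.3]. The second is that the columns of $V$ lie in the support of the data, so $\Sigma_{xx}V=V$ [1, proof of Lemma A.2]. This is automatic when $d_0\le d_L$.

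### 3.2 Main Result

We first locate the limit of training. **All constants in $O(\cdot)$ depend only on $L$ and $M$.**

**Lemma 3.4 (Convergence of the Weights).** *Under Assumptions 3.1 and 3.2, $W_t$ has the form in Initialization 2.1, with $\Sigma_0^{1/L}$ replaced by $\operatorname{diag}(\lambda_{1,t},\dots,\lambda_{d_*,t})$ and all $\lambda_{i,t}\in[0,M]$. Define*

$$\alpha=\inf_{t\ge0,\ i\le r}\min\{1,\lambda_{i,t}\}^{2L-2},\qquad \varepsilon_t=e^{-L\alpha\eta t},\qquad \tau_t=\max_{i>r}\lambda_{i,t},$$

*where an empty maximum is $0$. Then $\alpha>0$, and $|\lambda_{i,t}-1|\le 3LM\varepsilon_t$ for all $i\le r$ and $t\ge0$. Moreover $\tau_t\to0$, and $\tau_t=0$ for all $t$ if $\operatorname{rank}A=r$.*

**Explain.** The first $r$ singular values tend to $1$ exponentially fast, and any others tend to $0$. Our $\alpha$ is at least as large as the one constructed in [1, Lemma A.4], so our rate is at least as fast.

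**Theorem 3.5 (Hessian Bifurcation).** *Let Assumptions 3.1 and 3.2 hold. Let $[m_t-\delta_t,m_t+\delta_t]\subset(0,\infty)$ be any interval containing $\lambda_{1,t},\dots,\lambda_{r,t}$, and put*

$$J_t=\big[(m_t-\delta_t)^{2(L-1)},\ (m_t+\delta_t)^{2(L-1)}\big].$$

*For all sufficiently large $t$:*

1. ***(Dominant Space)*** *The $r^2$ largest eigenvalues of $H_t$ lie within $O(\varepsilon_t)$ of $L$, and within $O(\varepsilon_t)$ of the interval $L\cdot J_t$.*
2. ***(Bulk Space)*** *The next $(d_*+d_L-2r)r$ eigenvalues lie within $O(\varepsilon_t+\tau_t)$ of $1$, and within $O(\varepsilon_t+\tau_t)$ of $J_t$.*
3. ***(Zero Space)*** *All other eigenvalues are $O(\varepsilon_t+\tau_t)$.*

*Any dominant eigenvalue and any bulk eigenvalue satisfy*

$$\lambda_{\rm dom}/\lambda_{\rm bulk}=L+O(\varepsilon_t+\tau_t)\longrightarrow L,$$

*so the ratio is $\Theta(L)$ for large $t$. If $\operatorname{rank}A=r$, then every error term is $O(e^{-L\alpha\eta t})$, and items 1–3 hold for all $t\ge0$.*

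**Explain.** The case $\operatorname{rank}A=r$ is the setting of the proof in [1], whose Lemma A.9 assumes $\lambda_{i,t}=0$ for $i>r$. In that case Theorem 3.5 gives all the conclusions of [1]. The rank condition does not appear in the theorem as printed there. Proposition 4.1 shows that whenever it fails, $\tau_t$ cannot be deleted from item 2 or from item 3.

**Remark.** We do not need the hypothesis $(m_t+\delta_t)/(m_t-\delta_t)<L^{1/(2(L-1))}$ of [1]. The theorem is stated twice in [1], with two differences.

- The main text calls the remaining eigenvalues zero, while the appendix bounds them by $O(e^{-L\alpha\eta t})$. Only the second reading can hold, as Section 4 shows.
- The appendix writes $d_0$ for $d_*$ in the bulk multiplicity, and its computation covers $d_0\le d_L$, where the two agree. We prove the main-text count for all $d_0$ and $d_L$.

Uniform initialization collapses $J_t$ to a point, and we recover [1, Corollary 3.6].

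**Corollary 3.6 (Hessian Bifurcation with USI).** *Under Assumptions 3.1–3.3, $\lambda_{1,t}=\dots=\lambda_{r,t}=:\mu_t$. Up to errors $O(\varepsilon_t)$, the spectrum of $H_t$ consists of $L\mu_t^{2(L-1)}$ with multiplicity $r^2$, $\mu_t^{2(L-1)}$ with multiplicity $(d_*+d_L-2r)r$, and zeros.*

**Proof Sketch.** After rotating the input and the output, every layer converges to a padded copy of $I_r$ (Lemma 3.4). At that point the Hessian form is a sum of squares in disjoint sets of variables, with eigenvalues $L$, $1$ and $0$ (Lemma A.1). The Hessian is Lipschitz in the weights (Lemma A.2), so Weyl's inequality transfers this spectrum to $H_t$. Appendix A gives the full proof.

## 4 Examples

The experiment in [1, Section 4] has $L=3$, $d_0=10$, $d_L=16$, hidden widths $20$ and $r=4$. By Lemma A.1, its limiting Hessian consists of $16$ all-ones blocks of size $3$, an identity block of size $24+48=72$, and a zero block. This gives the cluster sizes and the ratio reported there.

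The zero space need not vanish at any finite time. Take $L=2$, all dimensions equal to $1$, and $0<\lambda_{1,0}<1$. Up to a constant the loss is $\frac12(w_2w_1-1)^2$, so $H_t$ has eigenvalues $3\lambda_{1,t}^2-1$ and $1-\lambda_{1,t}^2$. By (4) below, the second is positive for every $t$.

**Discussion Beyond Rank-$r$ Initialization.** Surplus singular values decay slowly, and both lower clusters inherit this.

**Proposition 4.1 (Surplus Rank).** *Let Assumptions 3.1 and 3.2 hold, with $\operatorname{rank}A>r$. Then $e^{ct}\tau_t\to\infty$ for every $c>0$. For large $t$, the zero space contains the eigenvalue $(2L-1)\tau_t^{2L-2}$, and the largest bulk eigenvalue is at least $1+\tau_t^2-O(\varepsilon_t)$.*

The choice $m_t=1$, $\delta_t=3LM\varepsilon_t$ meets the hypotheses of [1] for large $t$, and it puts all of $J_t$ within $O(\varepsilon_t)$ of $1$. Hence items 2 and 3 hold with purely exponential errors if and only if $\operatorname{rank}A=r$. The proposition is proved in Appendix B and is not used in the proof of the theorem.

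## 5 Conclusion

The bifurcation theorem of [1] follows from the convergence of the weights and one second-order expansion at their limit. An entry of the end-to-end map that all $L$ layers can move to first order produces the eigenvalue $L$. An entry that only the first or last layer can move produces the eigenvalue $1$. Counting these entries gives the multiplicities, and the speed of convergence gives the error terms.

## Appendix A: Proof of Main Theorem

### A.1 Notation and Problem Setup

Since $\Sigma_{xx}$ is an orthogonal projection of rank $d_*$ that fixes the columns of $V$, it equals $VV^\top$. Complete $U$ and $V$ to orthogonal matrices $\bar U$ and $\bar V$. Replace $W^L$ by $\bar U^\top W^L$ and $W^1$ by $W^1\bar V$. This is an orthogonal change of parameters, so it commutes with gradient descent and preserves Hessian eigenvalues.

In the new coordinates $\Sigma_{xx}$ becomes $P\simeq I_{d_*}$, $\Sigma_{yx}$ becomes $E\simeq I_r$, and $W_0^l\simeq\Sigma_0^{1/L}$ for every $l$. Using $P^2=P$ and $EP=E$, and dropping an additive constant, we have

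$$\mathcal L(W)=\tfrac12\|W^{L:1}P-E\|_F^2,\tag{1}$$

$$\nabla_{W^l}\mathcal L(W)=(W^{L:l+1})^\top(W^{L:1}P-E)(W^{l-1:1})^\top.\tag{2}$$

Let $W_\infty$ be the point with $W_\infty^l\simeq I_r$ for every $l$, and put $H_\infty=H(W_\infty)$.

### A.2 Three Lemmas

We begin with the dynamics. The two-case monotonicity argument is the one used in [7] and [1, Lemma A.3]. We read the rate from the same recursion.

**Proof of Lemma 3.4.** If $W^l\simeq\operatorname{diag}(\lambda_1,\dots,\lambda_{d_*})$ for every $l$, then (2) gives

$$\nabla_{W^l}\mathcal L(W)\simeq\operatorname{diag}\big(\lambda_i^{2L-1}-\mathbf 1_{i\le r}\,\lambda_i^{L-1}\big)_{i\le d_*}\tag{3}$$

for every $l$. So gradient descent preserves this form, and each $x_t=\lambda_{i,t}$ evolves on its own.

For $i>r$, we have $x_{t+1}=x_t(1-\eta x_t^{2L-2})$, and the last factor lies in $(0,1]$ when $x_t\in[0,M]$. Thus $x_t$ decreases to the only fixed point, $0$. It vanishes identically if $x_0=0$.

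For $i\le r$, the recursion $x_{t+1}=x_t-\eta x_t^{2L-1}+\eta x_t^{L-1}$ factors as

$$x_{t+1}-1=\big(1-\eta q(x_t)\big)(x_t-1),\qquad q(x)=x^{L-1}+x^L+\dots+x^{2L-2}.\tag{4}$$

- If $0<x_t\le1$, then $0<\eta q(x_t)\le\eta L<1$, so $x_t\le x_{t+1}\le1$.
- If $1<x_t\le M$, then $x_t>x_{t+1}>x_t(1-\eta M^{2L-2})>0$.

So the sequence stays in $(0,M]$. If it ever enters $(0,1]$, it remains there and is nondecreasing. Hence $\alpha>0$, and $x_t-1$ changes sign at most once.

The factor $1-\eta q(x_t)$ is negative only at that step, where its absolute value is less than $\eta LM^{2L-2}<L$. At every other step it lies in $[0,1-L\alpha\eta]$, because $q(x_t)\ge L\alpha$. Since $|x_0-1|\le M$ and $L\alpha\eta<1$,

$$|x_t-1|\le LMe^{-L\alpha\eta(t-1)}\le3LM\varepsilon_t.\qquad\square$$

Next comes the only spectral computation in the proof.

**Lemma A.1.** *$H_\infty$ has the eigenvalue $L$ with multiplicity $r^2$ and the eigenvalue $1$ with multiplicity $(d_*+d_L-2r)r$. Its other eigenvalues are $0$.*

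**Proof.** The residual $W^{L:1}P-E$ vanishes at $W_\infty$. At $W_\infty+X$, its part linear in $X$ is

$$\sum_{l=1}^LW_\infty^{L:l+1}\,X^l\,W_\infty^{l-1:1}P.$$

By (1), $\langle X,H_\infty X\rangle$ is the squared Frobenius norm of this sum. The factor to the left of $X^l$ keeps its first $r$ rows, or all rows if $l=L$. The factor to the right keeps its first $r$ columns, or the first $d_*$ columns if $l=1$. Therefore

$$\langle X,H_\infty X\rangle=\sum_{i,j\le r}\big(X^1_{ij}+\dots+X^L_{ij}\big)^2+\sum_{i\le r<j\le d_*}\big(X^1_{ij}\big)^2+\sum_{j\le r<i\le d_L}\big(X^L_{ij}\big)^2.\tag{5}$$

No variable occurs in two squares. So $H_\infty$ is the direct sum of $r^2$ all-ones $L\times L$ matrices, an identity matrix of size $r(d_*-r)+r(d_L-r)$, and a zero matrix. Each all-ones block has eigenvalues $L,0,\dots,0$. $\square$

The last lemma compares Hessians at nearby points.

**Lemma A.2.** *If all layers of $W$ and $\widetilde W$ have spectral norm at most $M$, then*

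$$\|H(W)-H(\widetilde W)\|_2=O\big(\max_l\|W^l-\widetilde W^l\|_2\big).$$

**Proof.** $H$ is a polynomial map, so it is Lipschitz on bounded sets. It remains to check that the constant does not depend on the dimensions.

Expanding (1) writes $\langle X,H(W)X\rangle$ as a linear combination of traces $\operatorname{tr}(BYCZ)$, whose number and coefficients depend only on $L$. Up to transposes, $Y$ and $Z$ are layers of $X$, while $B$ and $C$ are products of at most $2L$ factors among $P$, $E$ and the layers of $W$. Replace the layers of $W$ by those of $\widetilde W$ one factor at a time, and apply $|\operatorname{tr}(BYCZ)|\le\|B\|_2\|C\|_2\|X\|^2$ to each difference. $\square$

### A.3 The Theorem and Its Corollary

**Proof of Theorem 3.5.** Lemmas 3.4 and A.2 give $\|H_t-H_\infty\|_2=O(\varepsilon_t+\tau_t)$ for all $t\ge0$. By Weyl's inequality and Lemma A.1, the three groups of eigenvalues lie within $O(\varepsilon_t+\tau_t)$ of $L$, $1$ and $0$, respectively. This error tends to zero, so dividing gives the ratio.

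The interval $J_t$ contains $\lambda_{1,t}^{2(L-1)}=1+O(\varepsilon_t)$. Hence $1$ is within $O(\varepsilon_t)$ of $J_t$, and $L$ is within $O(\varepsilon_t)$ of $L\cdot J_t$. **This completes the proof when $\operatorname{rank}A=r$.**

For higher rank, it remains only to remove $\tau_t$ from the error in item 1. Let $\mathcal S$ be the space of tuples whose layers vanish outside the leading $r\times r$ block. For $X\in\mathcal S$, the matrices $P$, $E$ and all layers of $W_t+X$ are block diagonal, so the gradient (2) is computed block by block. Its trailing blocks do not involve $X$, and its leading blocks do not involve the $\lambda_{i,t}$ with $i>r$.

Differentiating in $X$ shows that $\mathcal S$ is invariant under $H_t$, and that $H_t|_{\mathcal S}$ is unchanged when those $\lambda_{i,t}$ are set to zero. By Lemmas 3.4 and A.2, $H_t|_{\mathcal S}$ is therefore within $O(\varepsilon_t)$ of $H_\infty|_{\mathcal S}$. By (5) and Weyl's inequality, it has $r^2$ eigenvalues equal to $L+O(\varepsilon_t)$. For large $t$ these are the largest eigenvalues of $H_t$, since by the first paragraph only $r^2$ eigenvalues exceed $3/2$. $\square$

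**Proof of Corollary 3.6.** Here $\operatorname{rank}A=r$. The values $\lambda_{1,t},\dots,\lambda_{r,t}$ start equal and obey the same recursion (4), so they stay equal. Apply Theorem 3.5 with $m_t=\mu_t$ and $\delta_t=0$. $\square$

## Appendix B: Proof of Proposition 4.1

The sequence $x_t=\lambda_{r+1,t}$ is positive, and $x_{t+1}/x_t=1-\eta x_t^{2L-2}\to1$. Thus $e^{ct}\tau_t\ge e^{ct}x_t\to\infty$ for every $c>0$.

Now fix a large $t$. Write $\tau=\tau_t$ and $\lambda=\lambda_{1,t}$, and choose $j>r$ with $\lambda_{j,t}=\tau$. Let $e_i$ denote the standard basis vectors.

**Zero space.** Take $X^l=e_je_j^\top$ for every $l$. By (3),

$$\nabla\mathcal L(W_t+sX)-\nabla\mathcal L(W_t)=\big((\tau+s)^{2L-1}-\tau^{2L-1}\big)X.$$

So $H_tX=(2L-1)\tau^{2L-2}X$. This eigenvalue tends to $0$, so for large $t$ it is neither dominant nor bulk.

**Bulk space.** Take $X^1=e_1e_j^\top$, $X^2=\tau e_1e_j^\top$, and $X^l=0$ for $l>2$. Since $X^2X^1=0$, the residual at $W_t+sX$ is affine in $s$, with slope $\lambda^{L-2}(\lambda+\tau^2)e_1e_j^\top$. Using $\lambda=1+O(\varepsilon_t)$, we obtain

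$$\frac{\langle X,H_tX\rangle}{\|X\|^2}=\frac{\lambda^{2L-4}(\lambda+\tau^2)^2}{1+\tau^2}=1+\tau^2+O(\varepsilon_t).$$

The tuple $X$ is orthogonal to $\mathcal S$, which contains the dominant eigenvectors by the proof of Theorem 3.5. The largest bulk eigenvalue is therefore at least this Rayleigh quotient. $\square$
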